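# Minimum-Time Reference Governing of a Tethered UAV: the Low Tension Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a reference governor can move a planar tethered UAV under the cascade controller of Nicotra, Naldi and Garone. The cable has fixed length and must stay taut, both set-points lie strictly between the horizon and the zenith, the commanded tension is at most $\epsilon$, and reference jumps stay below an explicit threshold. As $\epsilon\to0$, a climb can be completed in bounded time, whereas the least settling time of a monotone descent is asymptotic to an explicit multiple of $\epsilon^{-1/4}$. If the vehicle may first rise by a small angle $\eta$, the least time is of order $1/(\eta+\epsilon^{1/4})$. The exponent $1/4$ becomes $1/(2n+2)$ for a class of attitude loops with $n$ integrators. Under stability and non-resonance conditions, governors that take small steps and keep the current reference safe to hold need time of order $1/\epsilon$ in both directions.

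## 1. INTRODUCTION

A taut tether can supply and help localize an aerial vehicle, but its tension is paid for in thrust. A heavily loaded vehicle can therefore hover only at low tension, where a small attitude error is enough to slacken the cable.

Nicotra, Naldi and Garone [1] stabilize such a vehicle with a thrust-vectoring cascade and keep the cable taut with a Reference Governor (RG) that issues a chain of waypoints. They leave open how much a more sophisticated governor could improve the response. The architecture was later extended to three dimensions and combined with predictive and explicit governors [2]. These schemes, like the classical ones [3,4], come with guarantees of safety and convergence, but not with lower bounds on the transfer time. Tognon and Franchi [5] take a different route and assign the tension exactly by replacing the cascade with feedback linearization.

This paper answers the question of [1] for a fixed cable length in the limit of low commanded tension. The answer comes from a nonlinear effect. To descend, the vehicle must pitch away from the anchor, and the lag of the attitude loop makes this motion consume tension. Speed, on the other hand, produces centrifugal tension. The descent rate $v$ therefore behaves as if $\ddot v\le\kappa(\epsilon+v^2)$, and the least settling time is asymptotic to the blow-up time of the corresponding equation.

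The main contribution is a proof of this law for the full nonlinear closed loop, with a matching construction and the trade-off against wrong-way motion (Theorem 10). The second is that governors of the kind used in [1] are polynomially slower (Proposition 12). For the attitude loop analyzed in [1], and under the conditions listed in the abstract, the least settling times are as follows.

| Class of references | Climb | Descent |
|---|---|---|
| Safe to hold, small steps | $\asymp1/\epsilon$ | $\asymp1/\epsilon$ |
| Arbitrary, monotone motion | $O(1)$ | $\sim K\epsilon^{-1/4}$ |
| Arbitrary, wrong-way motion at most $\eta$ | $O(1)$ | $\asymp1/(\eta+\epsilon^{1/4})$ |

The closest lower bounds in spirit are the trade-offs between undershoot and settling time in [6], which are caused by unstable zero dynamics, and the waiting times under unilateral constraints in [7]. Here the zero dynamics are stable and the trade-off is caused by the cable. The construction uses two known ideas, output inversion [8] and quasi-static deformation [9]. None of the gain estimates of [1] is needed.

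## 2. PRELIMINARIES

Let $a^\pm=\max(\pm a,0)$. The letters $C,c,\lambda$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A transfer function $H$ acts on signals on $[0,\infty)$ from the zero state. Its impulse response is $\check H$.

If $H$ is stable with relative degree $n$ and $\varphi$ is smooth, then
$$
(s^nH)\varphi=\check H*\varphi^{(n)}+\sum_{j<n}\varphi^{(j)}(0)\,\check H^{(n-1-j)}.\tag{1}
$$

The following result on slowly varying systems will be used [10]. If $F(t)$ stays in a compact set of Hurwitz matrices and $\sup\|\dot F\|$ is small enough, the transition matrix of $\dot\zeta=F(t)\zeta$ is bounded by $C\exp(-\lambda(t-t'))$. The threshold and the constants depend only on the set.

Finally, let $K_n$ be the blow-up time of
$$
y^{(n+1)}=1+y^2,\qquad y(0)=\dots=y^{(n)}(0)=0.
$$
It is finite because $y(\tau+a)\ge y(\tau)+y(\tau)^2a^{n+1}/(n+1)!$, so the successive doubling times of $y$ are summable. For $n=1$, the energy integral gives
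$$
K_1=\int_0^\infty\frac{dy}{\sqrt{2y+2y^3/3}}=\frac{3^{1/4}\,\Gamma(1/4)^2}{\sqrt{8\pi}}\approx3.45.
$$

## 3. PROBLEM STATEMENT

### 3.1 System Modeling

Take the planar model of [1] with vehicle mass $m$ and constant cable length $r$. Measure forces in units of $mg$ and time in units of $\sqrt{r/g}$. The elevation $\alpha$, pitch $\theta$, thrust $u_1$ and tension $T$ satisfy
$$
\ddot\alpha=u_1\cos(\alpha+\theta)-\cos\alpha,\qquad T=\dot\alpha^2-\sin\alpha+u_1\sin(\alpha+\theta).\tag{2}
$$

### 3.2 Control Architecture

A reference is a pair $(\bar\alpha,\bar T)$ with $\bar T>0$. The outer loop of [1] computes
$$
u_T=\bar T+\sin\alpha,\qquad u_\alpha=\cos\alpha-k_P(\alpha-\bar\alpha)-k_D\dot\alpha,\tag{3}
$$
where $k_P,k_D>0$. The thrust $u_1$ and the angle $\alpha+\theta_C\in(0,\pi)$ are the polar coordinates of $(u_\alpha,u_T)$. In terms of the attitude error $e=\theta-\theta_C$,
$$
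T=\bar T+\dot\alpha^2+u_\alpha\sin e-u_T(1-\cos e).\tag{4}
$$
The inner loop is a minimal linear system
$$
\dot z=Az-\mathbf be,\qquad\theta=\mathbf cz,\qquad L(s)=\mathbf c(sI-A)^{-1}\mathbf b.\tag{5}
$$
Fix distinct elevations $\alpha_0,\alpha_1\in(0,\pi/2)$, and write $s_0=\sin\alpha_0$ and $c_0=\cos\alpha_0$.

**Assumption 1.** $L$ has a pole of order $n\ge1$ at the origin, with $k=\lim_{s\to0}s^nL(s)>0$. Its other poles are stable, and $\check L\ge0$. The matrix $A-\mu\mathbf{bc}$ is Hurwitz for $\mu=1$, and for $\mu=1/\cos^2\alpha$ whenever $\alpha$ lies in the closed interval between $\alpha_0$ and $\alpha_1$.

This assumption is in force throughout. It covers the following loops.

- The error dynamics analyzed in [1], where $L=k_{P\theta}/(s^2+k_{D\theta}s)$, $n=1$ and $k=k_{P\theta}/k_{D\theta}$.
- The torque law as printed in [1], which differentiates the error, so that $L=(k_{D\theta}s+k_{P\theta})/s^2$ and $n=2$.
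- Every stabilizing PID law acting on the error, for which $n=3$.

Set $\kappa=k/(s_0c_0)$. The hover associated with a constant reference is $\alpha=\bar\alpha$, $z=\bar\theta z_*$, where $Az_*=0$, $\mathbf cz_*=1$ and
$$
\tan\bar\theta=\frac{\bar T\cos\bar\alpha}{1+\bar T\sin\bar\alpha}.
$$
In particular $|\bar\theta|\le\bar T$.

### 3.3 Control Objectives

Fix a tolerance $0<\delta<|\alpha_1-\alpha_0|$ and a jump bound $0<\Delta<2c_0/k_P$.

**Definition 2.** A *transfer* is a closed-loop trajectory, driven by a piecewise continuous reference, with the following properties.

- For $t<0$, the system hovers at the reference $(\alpha_0,\epsilon)$, with pitch $\theta_0$.
- At all times $0<\bar T\le\epsilon$, and no jump of $\bar\alpha$ exceeds $\Delta$.
- At all times $T>0$ and $\alpha,\bar\alpha\in[0,\pi]$, and $\alpha(t)\to\alpha_1$.

Its *settling time* $t_s$ is the least time after which $|\alpha-\alpha_1|\le\delta$. The transfer is *monotone* if $\alpha$ is monotone.

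The problem is to find the infimum of $t_s$ as $\epsilon\to0$. No restriction is placed on how the reference is computed, or on how fast it varies between jumps.

**Remark 3.** The cap applies to the commanded tension, and hence to the thrust needed to hover at the applied references. The actual tension may exceed $\epsilon$. For $\epsilon<1$, the straight path in the $(\bar\alpha,\bar\theta)$ plane used in [1] respects the cap. Indeed, $\bar\theta$ increases with $\bar T$, and along $\bar T=\epsilon$ it is concave in $\bar\alpha\in(0,\pi/2)$, with second derivative $-\epsilon(1-\epsilon^2)\cos\bar\alpha/(1+2\epsilon\sin\bar\alpha+\epsilon^2)^2$.

The threshold $2c_0/k_P$ is the size of the step that reverses $u_\alpha$ at hover without changing the thrust.

## 4. LOWER BOUNDS

This section shows that a vehicle at low tension cannot start descending quickly. Write
$$
x=\alpha_0-\alpha,\qquad v=\dot x,\qquad w=\epsilon+v^2,\qquad I(t)=\int_0^tw.
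$$

**Lemma 4.** For every $\kappa'>\kappa$ there are $\rho,C>0$ with the following property. If $\epsilon\le\rho$ and a transfer satisfies $|x|,|v|,\theta\le\rho$ on $[0,t_1]$, then on this interval $0<\alpha+\theta\le\alpha_0+2\rho<\pi/2$ and
$$
e\ge-Cw,\qquad\theta\le\epsilon+C(1+t^{n-1})I(t),\tag{6}
$$
$$
v(t)\le\int_0^t(\dot v)^+\le\int_0^t\Big(C+\kappa'\frac{(t-t')^n}{n!}\Big)w(t')\,dt'.\tag{7}
$$

*Proof.* Let $\phi=\alpha+\theta$. Since $T>0$,
$$
u_1\sin\phi>\sin\alpha-v^2>0.
$$
By continuity, $0<\phi\le\alpha+\theta^+\le\alpha_0+2\rho$. Hence $u_1\ge1-C\rho$, and
$$
|u_\alpha|=(u_1^2-u_T^2)^{1/2}\ge c_0-C\rho.
$$
The signal $u_\alpha$ starts at $c_0$, and its jumps are at most $k_P\Delta<2c_0$. For small $\rho$ it therefore cannot change sign.

It follows that $|e|<\pi/2$. Equation (4) gives $-\sin e<w/u_\alpha$, so $-e\le(1+C\rho)w/c_0$. Since $\theta=\theta_0-\check L*e$ and $\check L\ge0$,
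$$
\theta\le\epsilon+\frac{1+C\rho}{c_0}\,\check L*w.
$$
This proves (6). Next, by (2),
$$
\dot v\le\cos\alpha-(\sin\alpha-v^2)\cot(\alpha+\theta^+)=\frac{\sin\theta^+}{\sin(\alpha+\theta^+)}+v^2\cot(\alpha+\theta^+).
$$
Therefore
$$
(\dot v)^+\le Cw+\frac{1+C\rho}{s_0c_0}\,\check L*w.
$$
For every $k'>k$ there is a $C$ with $\int_0^t\check L\le C+k't^n/n!$. Integrating, with $\rho$ and $k'-k$ small, gives (7). $\square$

**Proposition 5.** If $\alpha_1<\alpha_0$, every monotone transfer satisfies
$$
t_s\ge(K_n-o(1))\,(\kappa^2\epsilon)^{-1/(2n+2)},
$$
where $o(1)$ is uniform over transfers as $\epsilon\to0$.

*Proof.* Fix $\kappa'>\kappa$, and let $V$ solve the integral equation obtained by equating the two ends of (7). Since $v\ge0$, Gronwall's inequality applied to $(v-V)^+$ gives $v\le V$ for as long as Lemma 4 applies and $V$ exists.

Put $h=\epsilon^{1/(2n+2)}$ and $V(t)=h^{n+1}y(ht)$. Then
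$$
y'=Ch^n(1+y^2)+\kappa'j,\qquad j^{(n)}=1+y^2,
$$
with zero initial data. At $h=0$ this reduces to $y^{(n+1)}=\kappa'(1+y^2)$.

Fix $\tau<K_n(\kappa')^{-1/(n+1)}$. By continuous dependence, $y$ is bounded on $[0,\tau]$, uniformly for small $h$. For $t\le\tau/h$ this gives $v=O(h^{n+1})$, $x=O(h^n)$ and, by (6), $\theta^+=O(h^{n+2})$. The hypotheses of Lemma 4 therefore persist until time $\tau/h$, and $t_s\ge\tau/h$. Let $\tau$ increase to its bound, and then let $\kappa'\downarrow\kappa$. $\square$

Comparison fails for non-monotone motion, because upward speed also produces tension. However, a vehicle with little headroom cannot build up much of it.

**Proposition 6.** Let $\alpha_1<\alpha_0$, $\eta\ge0$ and $\ell=\eta+\epsilon^{n/(2n+2)}$. For small $\ell$, every transfer with $\alpha\le\alpha_0+\eta$ satisfies $t_s\ge c\,\ell^{-1/n}$.

*Proof.* Fix $\rho$ by Lemma 4. Suppose that one of the events $x=\ell$, $|v|=\rho$, $\theta=\rho$ occurs for the first time at some $t_1\le c\ell^{-1/n}$. For small $c$ and $\ell$, (7) gives $\int_0^t(\dot v)^+\le I/(4\ell)$ on $[0,t_1]$. Since $0\le\ell-x\le2\ell$ there,
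$$
\int_0^tv^2=(x-\ell)v+\int_0^t(\ell-x)\dot v\le2\ell v^-+\frac I2.
$$
Hence
$$
I(t)\le2\epsilon t+4\ell v^-(t).\tag{8}
$$
Whenever $v\ge0$, this yields $v\le I/(4\ell)\le\epsilon t/(2\ell)<\rho$. Consequently $x\le\epsilon t^2/(4\ell)\le c^2\ell/4<\ell$. Also, (6) and (8) give $\theta\le C\ell^{1/n}<\rho$. The only remaining possibility is $v(t_1)=-\rho$.

Since $A-\mathbf{bc}$ is Hurwitz and $|\theta_C|\le\pi$, the rate $\dot\theta$ is bounded uniformly over all transfers. Consider the interval $[t_1,t_1+5\ell/\rho]$. While $v<0$, the elevation rises by at most $2\ell$, so $\alpha+\theta$ changes by $O(\ell)$ and its cosine stays positive. Equation (2) then gives $\dot v\le1$, so $v\le-\rho/2$ on the whole interval. The vehicle thus rises by at least $5\ell/2$, which contradicts $\alpha\le\alpha_0+\eta$.

Hence $x<\ell$ until time $c\ell^{-1/n}$. $\square$

These proofs use the formula for $u_\alpha$ only to bound its jumps. They therefore also apply to any other elevation controller that generates $u_\alpha$ under the same jump bound.

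## 5. REFERENCE DESIGN

This section constructs transfers that meet both bounds. They consist of a launch, during which speed builds up, and a cruise, during which centrifugal tension absorbs the attitude error. Below, the upper sign refers to a climb and the lower sign to a descent.

**Definition 7.** Let $\iota\in\{0,1\}$ and $\nu>0$. A *profile* is a smooth function $f:[0,\tau_b)\to\mathbb R$ such that

1. $f(0)=\dots=f^{(n)}(0)=0$ and $f^{(n+1)}(0)\ne0$;
2. $f^{(n+1)}+\kappa(\iota+f^2)>0$;
3. $f=\pm Q$ near $\tau_b$, where $Q(\tau)=\nu^{-n}(\tau_b-\tau)^{-n-1}$.

**Proposition 8.** There is $\nu_0>0$ such that every profile with $\nu\le\nu_0$ admits constants $h_0,C_f>0$ with the following property. If $0<h\le h_0$, $\epsilon>0$ and $\iota h^{2n+2}\le\epsilon\le h^{2n+2}$, there is a transfer with $\bar T\equiv\epsilon$ and
$$
t_s\le\tau_b/h+C_f,\qquad\pm(\alpha-\alpha_0)\ge-C_fh^n.
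$$
It is monotone if $f$ has no zero in $(0,\tau_b)$.

*Proof.* The construction is given in Appendix A. $\square$

**Lemma 9.** For every sufficiently small $\nu$, there exist

- (a) a climbing profile with $\iota=0$ and no zero in $(0,\tau_b)$;
- (b) a descending profile with $\iota=0$;
- (c) for each $\tau_b>K_n\kappa^{-1/(n+1)}$, a descending profile with $\iota=1$ and no zero in $(0,\tau_b)$.

*Proof.* For (a) and (b), choose a smooth $F$ on $[0,2)$ that equals $\tau^{n+1}$ near $0$ and $\pm(2-\tau)^{-n-1}$ near $2$. In case (a), take $F>0$ on $(0,2)$. In case (b), let its only zero in $(0,2)$ be $\tau=1$, with $F=1-\tau+(\tau-1)^{n+1}$ nearby. Then $F^{(n+1)}>0$ near each zero, and $F^{(n+1)}/F^2$ is bounded elsewhere. Hence $f=\nu^{-n}F$ is a profile for small $\nu$.

For (c), choose $\kappa'\in(\kappa/2,\kappa)$ with $\tau_*=K_n(\kappa')^{-1/(n+1)}<\tau_b$. For small $\nu$,
$$
Q^{(n+1)}=\frac{(2n+1)!}{n!}\,\nu^nQ^2\le\kappa'Q^2.
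$$
Let $\chi_1$ be a smooth cut-off that vanishes on $[0,\tau_*]$ and equals $1$ near $\tau_b$. Then $(\chi_1Q)^{(n+1)}\le\kappa'(\chi_1Q)^2+C_1$ for some $C_1$.

Pick $Y>0$ with $(\kappa-\kappa')Y^2>C_1$. Let $y$ solve $y^{(n+1)}=\kappa'\psi(y)(1+y^2)$ with zero initial data, where the cut-off $\psi$ equals $1$ below $Y$ and $0$ above $2Y$. This solution is global and increasing, and $y\ge Y$ from time $\tau_*$ on. Thus $P=y+\chi_1Q$ satisfies
$$
P^{(n+1)}<\kappa(1+P^2).
$$

Finally, multiply the summand $y$ by a cut-off that falls from $1$ to $0$ on $[\tau_b-2\beta,\tau_b-\beta]$. There, its $(n+1)$-st derivative is $O(\beta^{-n-1})$, whereas $Q^2\asymp\beta^{-2n-2}$. The inequality therefore survives for small $\beta$. Take $f=-P$. $\square$

The lower and upper bounds can now be combined.

**Theorem 10.** Let Assumption 1 hold, and consider transfers in the sense of Definition 2.

1. If $\alpha_1<\alpha_0$, the infimum of $t_s$ over monotone transfers is
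$$
(K_n+o(1))\left(\frac{\sin\alpha_0\cos\alpha_0}{k}\right)^{1/(n+1)}\epsilon^{-1/(2n+2)}\qquad(\epsilon\to0).
$$
2. If $\alpha_1<\alpha_0$, the infimum over transfers with $\alpha\le\alpha_0+\eta$ is
$$
\asymp\frac1{\eta^{1/n}+\epsilon^{1/(2n+2)}},
$$
uniformly for small $\eta\ge0$ and $\epsilon>0$.
3. If $\alpha_1>\alpha_0$, there are monotone transfers whose settling time stays bounded as $\epsilon\to0$.

*Proof.* The lower bounds are Propositions 5 and 6. The upper bounds follow from Proposition 8.

For part 1, use profile (c) with $h=\epsilon^{1/(2n+2)}$, and then let $\tau_b$ decrease to its bound.

For part 2, use profile (b) with $h=(\eta/C_f)^{1/n}$ if $\epsilon\le h^{2n+2}$. Otherwise $\eta^{1/n}\le C\epsilon^{1/(2n+2)}$, and the monotone transfer of part 1 suffices.

For part 3, use profile (a) with $h=h_0$. $\square$

For the loop analyzed in [1], in physical units and with $\epsilon$ a force, the least time of a monotone descent is thus asymptotic to
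$$
\frac{3^{1/4}\,\Gamma(1/4)^2}{\sqrt{8\pi}}\sqrt{\frac{k_{D\theta}}{k_{P\theta}}\sin\alpha_0\cos\alpha_0}\;\Big(\frac{mr}{\epsilon}\Big)^{1/4}.
$$
This expression does not involve the destination, the tolerance or the outer loop gains. Almost all of the time is spent near the starting point.

## 6. HOLD-SAFE GOVERNORS

The governor of [1] is designed so that the current reference could safely be kept forever. Standard scalar, command and explicit governors rest on the same principle [4]. This section determines its cost.

**Definition 11.** A transfer is *hold-safe* if, for every $t$, freezing the reference at its current value would keep $T>0$ at all later times.

**Proposition 12.** Suppose that the closed loop linearized at the reference $(\alpha_0,0)$ is Hurwitz, and that no root of $s^2+k_Ds+k_P$ is a pole of $L$. Then there are $\Delta_0,c>0$ such that, for $\Delta\le\Delta_0$ and small $\epsilon$, every hold-safe transfer has $t_s\ge c/\epsilon$, in either direction. If its reference is piecewise constant, it uses at least $c/\epsilon$ waypoints.

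If the linearization at $(\alpha,0)$ is Hurwitz for all $\alpha$ in the closed interval between $\alpha_0$ and $\alpha_1$, both orders are attained.

*Proof.* The argument is given in Appendix B. $\square$

Under these conditions, replacing the small-gain balls of [1] by the exact maximal admissible sets cannot improve on the order $1/\epsilon$ of a simple waypoint chain.

## 7. CONCLUSIONS

At low commanded tension, the least descent time under the cascade of [1] is governed by the blow-up of a scalar equation. For the loop analyzed there, giving up hold-safety reduces the time from order $\epsilon^{-1}$ to order $\epsilon^{-1/4}$. Allowing a fixed initial rise makes it bounded. Within Assumption 1, additional integrators lower the exponent for monotone descents but never make it zero.

These are limits of the architecture in the plane, with the winch locked, and the constructions assume an exact model. Winch motion, lateral motion and reference jumps above the stated thresholds are not covered.

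## APPENDIX

### A. Proof of Proposition 8

The constants $C,\lambda$ below are independent of $f,\nu,h,\epsilon$, whereas those in $O_f(\cdot)$ may depend on the profile. The number $\nu_0$ is chosen first and $h_0$ last.

**Step 1: the elevation trajectory.** Choose $0<\tau_1<\tau_2<\tau_b$ with $f=\pm Q$ on $[\tau_1,\tau_b)$. Let $\chi$ be a smooth cut-off equal to $1$ near $0$ and to $0$ on $[\tau_1,\infty)$. Define
$$
J=h^{2n+2}f^{(n+1)}(0),\qquad\sigma(t)=\frac1k\int_0^t\Big(c_0^2+\int_0^{t'}\check L\Big)dt',\qquad p(t)=\sigma(t)-\frac{t^{n+1}}{(n+1)!}.
$$
The function $p$ is a polynomial of degree at most $n$ plus exponentially decaying terms. Its role is to cancel the initial transient of the attitude loop.

Prescribe $\alpha(0)=\alpha_0$ and
$$
\dot\alpha=\begin{cases}h^{n+1}f(ht)+J\chi(ht)p(t),&0\le t\le\tau_2/h,\\ \pm\nu B\big(\nu(t-\tau_b/h)\big),&t\ge\tau_1/h.\end{cases}
$$
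Here $B>0$ is smooth and $B(u)=|u|^{-n-1}$ outside a fixed interval. The two formulas agree on their overlap for small $h$.

To choose $B$, start from a fixed such function with integral $|\alpha_1-\alpha_0|$. Then add an $O_f(h^n)$ multiple of a fixed bump so that $\alpha(\infty)=\alpha_1$. For small $h$,
$$
B\le C,\qquad|B^{(j)}|\le CB\quad(j\le n+1),\qquad|B^{(n+1)}|\le CB^2.\tag{9}
$$
The stated bounds on $t_s$ and on the wrong-way motion follow directly.

Suppose that $f$ has no zero in $(0,\tau_b)$. Then $f(\tau)/f^{(n+1)}(0)\ge c_f\tau^{n+1}$ on $[0,\tau_2]$ for some $c_f>0$. Thus $\dot\alpha/J\ge c_ft^{n+1}-C(1+t^n)>0$ on $[t_0,\tau_2/h]$, for some $t_0$ independent of $h$. On $[0,t_0]$, we have $\dot\alpha/J=\sigma+O_f(ht^{n+2})\ge0$, because $\sigma\ge c_0^2t/k$. Hence $\alpha$ is monotone.

**Step 2: inversion.** Set $\bar T=\epsilon$, and define $\Phi\in(0,\pi/2)$ and $\Theta$ by
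$$
\cot\Phi=\frac{\cos\alpha+\ddot\alpha}{\epsilon+\sin\alpha},\qquad\Theta=\Phi-\alpha.
$$
Then
$$
\Theta=\epsilon\Theta_1(\alpha)+\ddot\alpha\,\Theta_2(\alpha,\ddot\alpha),\tag{10}
$$
where $\Theta_1,\Theta_2$ are smooth, also in $\epsilon$. Moreover, $\epsilon\Theta_1(\alpha_0)=\theta_0$ and $\Theta_2=-\sin\alpha+O(\epsilon+|\ddot\alpha|)$.

Since $u_1=u_T/\sin(\alpha+\theta-e)$, the first equation of (2) is equivalent to $\sin(\alpha+\theta-e)=\cos(\alpha+\theta)\tan\Phi$. Near $\theta=\Theta$, $e=0$, this has the smooth solution
$$
e=\frac{\theta-\Theta}{\cos^2\Phi}+O\big((\theta-\Theta)^2\big).\tag{11}
$$
Substituting it in (5) gives a differential equation for $z$, with $z(0)=\theta_0z_*$. Its solution and the prescribed $\alpha$ form an exact closed-loop trajectory for the reference
$$
\bar\alpha=\alpha+\frac{k_D\dot\alpha+u_T\cot(\alpha+\theta-e)-\cos\alpha}{k_P}.\tag{12}
$$
It remains to show that this solution is global and that $T>0$.

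Let $M=(c_0^2+L)^{-1}$. By Assumption 1, $M=s^nH$, where $H$ is stable, has relative degree $n$, and satisfies $H(0)=1/k$. Define
$$
q=M(\theta_0-\Theta),\qquad\dot\zeta=A\zeta+\mathbf b(e-q),\qquad\zeta(0)=0.
$$
From $\theta=\theta_0-Le$ we obtain $\theta-\Theta=c_0^2q-\mathbf c\zeta$. Equation (11) therefore gives
$$
e=q-\frac{\mathbf c\zeta}{\cos^2\Phi}+R,\qquad\dot\zeta=\Big(A-\frac{\mathbf{bc}}{\cos^2\Phi}\Big)\zeta+\mathbf bR,\tag{13}
$$
where
$$
R=\Big(\frac{c_0^2}{\cos^2\Phi}-1\Big)q+O(q^2+|\zeta|^2).
$$
For small $h$, the angle $\Phi$ stays within $C\nu$ of the interval between $\alpha_0$ and $\alpha_1$, and $|\dot\Phi|\le C\nu$. For small $\nu_0$, the transition matrix in (13) is thus bounded by $C\exp(-\lambda(t-t'))$.

**Step 3: the launch, $0\le t\le\tau_2/h$.** Here $\alpha-\alpha_0=O_f(h^n)$. For $1\le j\le n+2$,
$$
\alpha^{(j)}=O_f(h^{n+j}),\qquad\alpha^{(j)}(0)=O_f(h^{2n+2}).
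$$
Write $\theta_0-\Theta=s_0\ddot\alpha+N$. By (10),
$$
N=\epsilon\big(\Theta_1(\alpha_0)-\Theta_1(\alpha)\big)-\ddot\alpha(\Theta_2+s_0).
$$
For $0\le i\le n$, the $i$-th time derivative of $\Theta_2+s_0$ is $O_f(h^{n+i})$. By the Leibniz rule, $N^{(n)}$ and the values $N^{(j)}(0)$, $j<n$, are all $O_f(h^{3n+2})$. Hence (1) gives $MN=O_f(h^{2n+3})$.

Next write $\dot\alpha=J\sigma+d$, where
$$
d=h^{n+1}f(ht)-\frac{Jt^{n+1}}{(n+1)!}-J(1-\chi(ht))p(t).
$$
By the definition of $\sigma$, we have $M\dot\sigma=1/k$ exactly. The function $d$ and its first $n+1$ derivatives vanish at $0$, and
$$
d^{(n+1)}=h^{2n+2}\big(f^{(n+1)}(ht)-f^{(n+1)}(0)\big)+O_f(h^{2n+3}).
$$
The leading term, extended by zero to $t<0$, has Lipschitz constant $O_f(h^{2n+3})$. Convolution with $\check H$ therefore multiplies it by $H(0)=1/k$, up to an error of that order. Altogether,
$$
q=\frac{s_0}{k}h^{2n+2}f^{(n+1)}(ht)+O_f(h^{2n+3}).
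$$

As long as $|\zeta|\le h^{2n+2}$, we have $R=O_f(h^{2n+3})$, and (13) gives $\zeta=O_f(h^{2n+3})$. This bound therefore holds throughout the launch, and $e=q+O_f(h^{2n+3})$. Since $u_\alpha=c_0+O_f(h)$, equation (4) yields
$$
T=\epsilon+h^{2n+2}\big(f^2+f^{(n+1)}/\kappa\big)(ht)+O_f(h^{2n+3}).
$$
For small $h$ this is positive, because $\epsilon\ge\iota h^{2n+2}$ and property 2 of the profile holds on the compact interval $[0,\tau_2]$.

**Step 4: the cruise, $t\ge\tau_2/h$.** Let $w=\epsilon+\dot\alpha^2$. Already from time $\tau_1/h$ on, (9) and (10) give
$$
w\le C\nu^2,\qquad|\dot w|\le C\nu w,\qquad|\Theta^{(n)}|\le C\nu w.\tag{14}
$$
For the last bound, the first summand of (10) contributes $O(\epsilon\nu)$. The term $\alpha^{(n+2)}\Theta_2$ is $O(\nu^{n+2}B^2)$. Every other Leibniz term is a product of factors $O(\nu^2B)$ and $O(\nu B)$.

Take $\nu_0$ so small that $C\nu\le\lambda/2$ in (14). Then
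$$
\int_{\tau_1/h}^t\exp(-\lambda(t-t'))\,w(t')\,dt'\le Cw(t).
$$
In formula (1) for $q$, the integral over $[\tau_1/h,t]$ is thus at most $C\nu w(t)$. The remaining terms are $O_f\big(h^{2n+2}\exp(-\lambda(t-\tau_1/h))\big)$. They are at most $\nu w(t)$ for small $h$, since $w(\tau_1/h)\ge h^{2n+2}f(\tau_1)^2$ and $t-\tau_1/h\ge(\tau_2-\tau_1)/h$. Hence $|q|\le C\nu w$.

By Step 3, $|\zeta|\le\nu w$ at time $\tau_2/h$. As long as $|\zeta|\le w$, we have $|R|\le C\nu w$, and variation of constants in (13) gives $|\zeta|\le C\nu w<w$. The solution is therefore global, and $|e|\le C\nu w$. By (4),
$$
T\ge(1-C\nu)w>0.
$$

Finally, the reference (12) stays within $C\nu$ of $\alpha$. It is smooth apart from one jump of size $O_f(h^{2n+2})$ at $t=0$. All the conditions of Definition 2 are met. $\square$

### B. Proof of Proposition 12

Let $\xi=(\alpha-\bar\alpha,\ \dot\alpha,\ z-\bar\theta z_*)$. The linearization at the reference $(\alpha_0,0)$ is
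$$
\begin{aligned}
&\dot\xi_1=\xi_2,\qquad\dot\xi_2=-k_P\xi_1-k_D\xi_2-s_0e,\qquad\dot\xi_3=A\xi_3-\mathbf be,\\
&e=\mathbf c\xi_3-s_0(k_P\xi_1+k_D\xi_2),\qquad T=c_0e.
\end{aligned}\tag{15}
$$
By controllability, there is a row vector $\mathbf m$ with $\mathbf mA=0$ and $\mathbf{mb}=1$. Put $W=\mathbf mz$, so that $\dot W=-e$ exactly.

**Step 1: a necessary condition for hold-safety.** If $\xi$, $\bar\alpha-\alpha_0$ and $\bar T$ are small and the reference is safe to hold, then
$$
|\xi|\le C(\bar T+W^+).\tag{16}
$$
Otherwise there is a sequence of such states and references with $\xi\to0$, $\bar\alpha\to\alpha_0$ and $\bar T+W^+=o(|\xi|)$. Divide each frozen-reference error trajectory by its initial norm. A subsequence converges on bounded intervals to a nonzero solution of (15) with $e\ge0$ and $\mathbf m\xi_3(0)\le0$.

By stability, $\int_0^\infty e=\mathbf m\xi_3(0)$, so $e\equiv0$. The signal $\mathbf c\xi_3=s_0(k_P\xi_1+k_D\xi_2)$ is then both a free response of $L$ and a solution of $\ddot y+k_D\dot y+k_Py=0$. It vanishes by the non-resonance condition. Observability gives $\xi_3=0$, and $\ddot\xi_1=0$ together with decay gives $\xi_1=0$. This is a contradiction.

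**Step 2: the error stays of order $\epsilon$.** Assume $\Delta\le c_0/k_P$. Consider an interval $[0,t_1]$ on which $|\xi|$, $|\alpha-\alpha_0|$ and $\epsilon$ are at most $\rho_1$, where $\rho_1$ is small enough for (16) and Lemma 4 to apply. Let $S=\epsilon+\sup_{[0,t_1]}|\xi|$. Then $z$ and $e$ are $O(S)$. From (6) and a first-order expansion of (2),
$$
\dot W\le C(\epsilon+\rho_1S),\qquad s_0\ddot\alpha=c_0^2e-\mathbf cz+O(\epsilon+\rho_1S).\tag{17}
$$
These relations also hold for $t<0$.

Let $\langle\cdot\rangle$ denote the mean over $[t-\Lambda,t]$, where $\Lambda\ge1$. Averaging $\dot W=-e$, equation (5) and the second relation in (17) gives, in turn,
$$
\langle e\rangle=O(S/\Lambda),\qquad A\langle z\rangle=O(S/\Lambda),\qquad\mathbf c\langle z\rangle=O(S/\Lambda+\epsilon+\rho_1S).
$$
By observability, $A$ and $\mathbf c$ have no common null vector. So $\langle z\rangle$, and hence $\langle W\rangle$, satisfies the last bound too.

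The first relation in (17) gives $W(t)\le\langle W\rangle+C\Lambda(\epsilon+\rho_1S)$. Together with (16), this yields
$$
S\le CS/\Lambda+C\Lambda(\epsilon+\rho_1S).
$$
Choosing $\Lambda$ large and then $\rho_1$ small gives $S\le C\epsilon$.

Take also $\rho_1<|\alpha_1-\alpha_0|-\delta$, and set $\Delta_0=\min(\rho_1/2,\,c_0/k_P)$. A reference jump changes $\xi$ by at most $\Delta+C\epsilon$, so for small $\epsilon$ it cannot violate $|\xi|\le\rho_1$. Therefore $|\xi|\le C\epsilon$ until $|\alpha-\alpha_0|$ reaches $\rho_1$. Up to that time, $|\dot\alpha|$ and all jumps of $\bar\alpha$ are $O(\epsilon)$. This proves both lower bounds.

**Step 3: attainment.** Under the last hypothesis of the proposition, compactness gives $|\xi(t)|\le C\exp(-\lambda t)|\xi(0)|$ and $|T-\epsilon|\le C|\xi|$ near every hover $(\bar\alpha,\epsilon)$ on the path, uniformly for small $\epsilon$. Use waypoints spaced $c\epsilon$ apart, and hold each for a fixed time long enough to halve the error. The error then stays below $Cc\epsilon$, whether or not the chain is interrupted. For small $c$, this is a hold-safe transfer with $O(1/\epsilon)$ waypoints and settling time $O(1/\epsilon)$. $\square$
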